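\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\bW}{\beta_{\mathrm{FWER}}}
\newcommand{\bH}{\beta_{\mathrm{Ham}}}
\newcommand{\bF}{\beta_{\mathrm{FDR}}}
\setlist[enumerate]{label=\alph*.,leftmargin=*}

\title{Sparse Equisigned PCA:\\ The Exact Support Recovery Threshold for Every Right Singular Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $p\times n$ rank-one matrix is observed in Gaussian noise. Its left singular vector is $s$-sparse, and the entries of its right singular vector share one sign. Prasadan, Nadakuditi and Paul gave the coordinate sizes at which three row-by-row tests find the support. We determine this threshold for the best of all procedures, with its exact constant, for every equisigned right singular vector and every $s\le p/2$, provided $\log n=o(\log^2p)$. The threshold is defined by two inequalities for a scalar Gaussian channel. One procedure, which knows only the noise level, attains it while controlling the family-wise error rate. Below it, no procedure with vanishing family-wise error rate finds a positive fraction of the support, even if it is given the right singular vector up to a permutation. We also find the exact thresholds for the Hamming loss and the false discovery rate. The optimal procedure pools rows and is not computationally efficient. A version that runs in nearly linear time is optimal among row-by-row tests. It improves on the three earlier thresholds for every right singular vector, in some cases by a factor of order $n^{1/4}$.
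\end{abstract}

\section{Introduction}\label{sec:intro}

When a data matrix is large and its rank-one signal is weak, the leading singular vectors of the data say almost nothing about the signal \cite{BGN}. Sparsity offers a remedy: first select the rows that carry signal, and then apply the singular value decomposition (SVD) to those rows \cite{JL}. Such a method is only as good as its selection step.

Prasadan, Nadakuditi and Paul \cite{PNP} studied this step when the right singular vector $v$ is \emph{equisigned}, meaning that its entries are all nonnegative or all nonpositive. Their sparse equisigned PCA (SEPCA) algorithms threshold the sum, the $\ell_1$ norm or the $\ell_2$ norm of each row so that the family-wise error rate (FWER) vanishes. Their main theorem gives a critical coordinate size for each algorithm. Which algorithm is best depends on the unknown $v$, and their lower bounds apply only to the algorithms they study.

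Optimal thresholds are known in neighboring models. If $v$ is known, the problem becomes variable selection in a Gaussian sequence, solved by Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST}. Rows with unrelated directions are treated in \cite{BMNT}. Knight and Chhor \cite{KC} and Zheng and Wang \cite{ZW} recently obtained minimax rates for testing whether a submatrix, or a collection of blocks, is present. The benefit of learning a direction shared by many hypotheses is studied in \cite{BONuS,CLK}.

One may ask \emph{whether the answer follows from submatrix localization}, which is the closest work with exact constants. Butucea, Ingster and Suslina \cite{BIS} found the threshold for recovering both index sets of an elevated submatrix of known size. Hajek, Wu and Xu \cite{HWX} added weak recovery, and conditions under which sums recover one index set. In our terms, those thresholds concern a $v$ that is constant on its support and a left singular vector of one sign. Here $v$ has an arbitrary unknown shape, the left singular vector has arbitrary signs, and only the rows are sought. The rows can be recoverable when $v$ is only partly estimable, and the threshold then depends on how well $v$ can be estimated.

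Our main contribution is to replace the three algorithm-specific thresholds of \cite[Theorem~1]{PNP} by the exact threshold of the problem. We give it for each $v$, attain it with one procedure for all $v$ and all sparsity levels, and prove a matching converse for all procedures. We do the same for the Hamming loss and the false discovery rate (FDR). The conditions $s/n\to0$ and $\log p=o(n)$ of \cite{PNP} are not needed. Our achievability results assume instead that $\log n=o(\log^2p)$, which holds whenever $n$ is at most polynomial in $p$.

Several ideas come from earlier work. Scalar channels describe low-rank estimation with known product priors \cite{Mio,BMR}, and one half of our converse is an all-or-nothing statement in the sense of \cite{BMR,NWZ}. The pairing of a global condition with a leave-one-out condition is familiar from \cite{HWX}, and our second condition parallels Ndaoud's threshold for clustering along an unstructured direction \cite{Nd}. Gaussian reverse inequalities are used to compare two signal amplitudes in \cite{ZW}, where a related argument is credited to Nagda and Wein. Lemma~\ref{lem:mf} compares a permutation mixture with a product measure, a problem studied by other methods in \cite{HNW,LH}.

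Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:alg} and~\ref{sec:fdr} describe the procedures, and Section~\ref{sec:size} defines the thresholds. Section~\ref{sec:main} states the results, Section~\ref{sec:comp} compares them with \cite{PNP}, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

We observe $X=\theta uv^T+\sigma G\in\RR^{p\times n}$, where $G$ has independent $\mathcal N(0,1/n)$ entries and $\sigma$ is known. The vectors $u$ and $v$ are deterministic with unit Euclidean norm, $u$ has support $I$ of size $s$, and $v$ is equisigned. Changing the signs of both vectors if necessary, we take $v\ge0$. We work with
\begin{equation}\label{eq:model}
Y=\frac{\sqrt n}{\sigma}X=\mu v^T+Z,\qquad \mu=\frac{\sqrt n}{\sigma}\,\theta u,
\end{equation}
where $Z$ has standard normal entries. Its rows are $Y_1,\dots,Y_p$.

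Throughout, $p\ge3$ and $L=\log p$. Limits are taken as $p\to\infty$, and all model parameters may depend on $p$. The letters $g$ and $z$ denote a standard normal variable and a standard normal vector in $\RR^n$, and $\Phi$ is the distribution function of $g$. For $x\in\RR^n$, we write $x\dn$ for its decreasing rearrangement and $S_m(x)$ for the sum of its $m$ largest entries. A function on $\RR^n$ is \emph{symmetric} if it is invariant under permutations of the coordinates.

\subsection{Motivation: The Limits of Row-by-Row Tests}

The critical values of $|\theta u_i|$ in \cite[Theorem~1]{PNP} are
\begin{equation}\label{eq:old}
\beta_{\rm sum}=\sigma C_U\frac{\sqrt{L}}{\|v\|_1},\qquad
\beta_{\ell_2}=\sigma\Big(C_2\frac{\log ep}{\sqrt n}\Big)^{1/2},\qquad
\beta_{\ell_1}=\sigma t_{\ell_1}.
\end{equation}
Here $C_U\ge\frac76\sqrt2$, the numbers $C_1,C_2>0$ are absolute constants, and $t_{\ell_1}$ solves
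\begin{equation}\label{eq:l1}
\frac1n\sum_j\EE\,|\sqrt n\,t_{\ell_1}v_j+g|=\sqrt{2/\pi}+C_1\frac{\log ep}{\sqrt n}.
\end{equation}
These tests lose power in two ways. They do not adapt to the shape of $v$. They also ignore the fact that all signal rows are multiples of the same vector, so that each helps to find the others.

\subsection{Problem Statement}

A \emph{selector} is a possibly randomized set $\widehat I\subset\{1,\dots,p\}$ computed from $X$. Its FWER is $\PP(\widehat I\not\subset I)$, its FDR is $\EE[|\widehat I\setminus I|/\max(1,|\widehat I|)]$, and its Hamming loss is $d_H(I,\widehat I)=|I\triangle\widehat I|$. For each criterion we seek the smallest coordinate size at which some selector succeeds.

A converse for a given $v$ must exclude selectors that have $v$ built in. We do this by hiding only the order of the entries of $v$. Let $\overline\PP_{s,\beta}$ be the model in which $I$ is a uniform set of size $s$, $\theta u_i=\beta>0$ on $I$, and $v$ is replaced by an independent, uniformly permuted copy $\tilde v$. In our converses the selector may know $s$, $\beta$ and $v\dn$. These are bounds on average performance, so they imply worst-case bounds. A selector that treats rows and columns symmetrically, as those of \cite{PNP} do, performs under $\overline\PP_{s,\beta}$ exactly as it does for fixed $I$ and $v$.

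\section{Proposed Algorithms}\label{sec:alg}

We define two statistics. The \emph{row-wise} statistic adapts to the shape of $v$. The \emph{pooled} statistic also shares information between rows. Both use the likelihood ratio
\[
R_x(y)=\prod_{j=1}^n\frac1n\sum_{l=1}^n\exp\big(x_ly_j-x_l^2/2\big),\qquad x\in\RR_+^n,\ y\in\RR^n,
\]
which tests pure noise against means drawn independently from the entries of $x$.

\subsection{A Dictionary of Shapes and the Row-Wise Statistic}

A \emph{word} is a string of integers $\omega=(m,i_1,j_1,\dots,i_d,j_d)$ with $m\ge1$ and $d\ge0$. It defines a staircase vector $\xi_\omega\in\RR_+^n$ and a weight $\pi_\omega$ by
\[
\xi_\omega(l)=\max\big\{e^{i_r/m}:\ r\le d,\ l\le\lceil e^{j_r/m}\rceil\big\},\qquad
\pi_\omega=\prod_{\text{entries }h\text{ of }\omega}(5+|h|)^{-2},
\]
with $\max\emptyset=0$. Since $\sum_{h\in\mathbb Z}(5+|h|)^{-2}<1/2$, the weights sum to at most one. The row-wise statistic is
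\begin{equation}\label{eq:row}
T_i^{\rm row}=\log\sum_{\omega:\ \pi_\omega\ge e^{-\sqrt L}}\pi_\omega\,\frac{R_{\xi_\omega}(Y_i)+R_{\xi_\omega}(-Y_i)}2 .
\end{equation}

\subsection{Estimating the Direction}

Suppose that $y$ is a noisy positive multiple of $v$. For $\rho\in[1/2,1)$, compare its order statistics with those of a noisier copy:
\[
\Gamma_\rho(y)=y\dn-\EE_z\big(\rho y+\sqrt{1-\rho^2}\,z\big)\dn .
\]
Let $\mathcal P$ be the Euclidean projection onto the cone $\{w_1\ge\dots\ge w_n\ge0\}$. Normalize $\mathcal P\Gamma_\rho(y)$ to unit length, leaving it unchanged if it is zero. Then arrange its entries in the same order as those of $y$, breaking ties by index. The result $\widehat v_\rho(y)$ is nonnegative and has norm at most one.

\subsection{The Pooled Statistic}

Let $m_0=\lceil L\rceil$ and $\mathcal A=\{\pm e^{j/m_0}:j=0,\dots,m_0^2\}$. A vector $b\in(\mathcal A\cup\{0\})^p$ is a guess at the direction of $u$. Put $y_b=Y^Tb/\|b\|$, with $y_0=0$, and
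\[
\Lambda(b)=\sum_\omega\pi_\omega R_{\|b\|\xi_\omega}(y_b).
\]
Let $\mathcal T$ be the set of triples $(K,\gamma,\rho)=(2^{j_1},2^{-j_2},1-2^{-j_3})$ with $j_1,j_2,j_3\in\{1,\dots,4m_0\}$. For each triple define
\begin{gather*}
W(b)=\big(\gamma/|\mathcal A|\big)^{\|b\|_0}\Lambda(b)\,\one\{\|b\|_0\le K\},\qquad
M=\sum_bW(b),\qquad M_i=\sum_{b:\,b_i=0}W(b),\\
B_i=\frac{M-M_i}{\gamma M_i},\qquad
\bar v_i=\frac1{M_i}\sum_{b:\,b_i=0}W(b)\,\widehat v_\rho(y_b).
\end{gather*}
The Bayes factor $B_i$ measures how much row $i$ is needed to explain the data. The vector $\bar v_i$ estimates $v$ without using row $i$. The pooled statistic is
\begin{equation}\label{eq:pool}
T_i=\max_{\mathcal T}\ \max\Big\{\log B_i,\ \tfrac12\ip{Y_i}{\bar v_i}^2\Big\}-\log(2|\mathcal T|).
\end{equation}
The two terms reflect a dichotomy. Above the threshold, either the other rows give a good enough estimate of $v$, or $B_i$ is large.

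\begin{algorithm}[h]
\caption{FWER-Controlling Selection}\label{alg:fwer}
\begin{algorithmic}
\STATE Compute the statistic (\ref{eq:pool}) (pooled version) or (\ref{eq:row}) (row-wise version) for every row.
\STATE Let $\widehat I$ be the set of rows whose statistic is at least $\log(pL)$.
\end{algorithmic}
\end{algorithm}

The singular vectors can then be estimated by an SVD of the selected rows, as in \cite{JL,PNP}.

\subsection{Computational Complexity}

The sum in (\ref{eq:row}) has at most $e^{\sqrt L}$ words, each of length at most $\sqrt L$. The row-wise version therefore takes $np^{1+o(1)}$ arithmetic operations, counting an exponential as one operation. The pooled version sums over all words and exponentially many $b$. It serves to identify the statistical limit, and we make no efficiency claim for it.

\section{Controlling the False Discovery Rate}\label{sec:fdr}

Appendix~\ref{app:null} shows that $P_i=\min(1,e^{-T_i})$ is a valid p-value for the hypothesis $u_i=0$. These p-values are dependent, so we use the Benjamini--Yekutieli rule \cite{BY} at level $1/L$. With $H_p=\sum_{j\le p}1/j$, it finds the largest $j$ for which the $j$th smallest p-value is at most $j/(pLH_p)$, and selects the $j$ smallest. It selects nothing if there is no such $j$. Call the result $\widehat I_{\rm FDR}$. By \cite{BY}, its FDR is at most $1/L$ under any dependence between valid p-values.

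\section{The Smallest Detectable Coordinate}\label{sec:size}

Let $V$ be a uniformly chosen entry of $v$. For $t\ge0$ define
\begin{equation}\label{eq:Dq}
D(t)=n\,\KL\big(\text{law of }\sqrt tV+g\ \big\|\ \text{law of }g\big),\qquad
q(t)=n\,\EE\Big[\EE\big(V\mid\sqrt tV+g\big)^2\Big],
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. At signal energy $t$, the first quantity measures the evidence against pure noise. The second plays the role of the squared correlation with which $v$ can be estimated.

We have $D(t)=t/2-n\,\mathrm{MI}(V;\sqrt tV+g)$, where $\mathrm{MI}$ is mutual information. The derivative of this mutual information is half the minimum mean squared error \cite{GSV}, so $D'=q/2$. The function $q$ is continuous and nondecreasing, with $q(0)=\|v\|_1^2/n$ and $q\le1$. Hence $D$ is convex and strictly increasing, and
\begin{equation}\label{eq:convex}
D(\alpha t)\le\alpha D(t)\quad(0\le\alpha\le1),\qquad \tfrac12tq(0)\le D(t)\le\tfrac12tq(t).
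\end{equation}

For an integer $1\le k\le p/2$ and $\lambda>0$, let $a(k,\lambda)$ be the smallest $a>0$ such that
\begin{equation}\label{eq:two}
D(ka^2)\ge k\log(p/k)\qquad\text{and}\qquad a^2q(ka^2)\ge2\lambda .
\end{equation}
The first inequality says that $k$ rows of size $a$ together carry enough evidence to pay for the search over their positions. The second says that one such row stands out when it is projected onto the direction learned from all of them. Our three thresholds are the following values of $\sigma a(k,\lambda)/\sqrt n$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Criterion & $\lambda$ & $\sigma a(k,\lambda)/\sqrt n$\\\hline
FWER & $\log p$ & $\bW(k)$\\
Hamming loss & $(\sqrt{\log p}+\sqrt{\log k})^2$ & $\bH(k)$\\
FDR & $\log(p/k)$ & $\bF(k)$\\\hline
\end{tabular}
\end{center}
By (\ref{eq:convex}), the first inequality alone determines $\bF(k)$ and $\bW(1)$. Also $\bW(k)$ is nonincreasing in $k$.

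\section{Main Results}\label{sec:main}

Fix $\epsilon\in(0,1)$. For a threshold $\beta$, let $J(\beta)=\{i:|\theta u_i|\ge(1+\epsilon)\beta\}$. The power statements for the pooled statistic involve an integer $k$, unknown to the procedure, and the conditions
\begin{equation}\label{eq:A}
\log n=o(\log^2p),\qquad 1\le k\le p/2,\qquad s\le k\,p^{o(1)} .
\end{equation}
The main case is $k=s$. Taking $k<s$ allows $u$ to have further nonzero coordinates of arbitrarily small size.

\begin{theorem}\label{thm:main}
Let $v$ be any equisigned unit vector, and let $\widehat I$ be the output of the pooled version of Algorithm~\ref{alg:fwer}.
\begin{enumerate}
\item For all values of the parameters, $\PP(\widehat I\not\subset I)\le\EE|\widehat I\setminus I|\le1/\log p$.
\item If (\ref{eq:A}) holds and $J=J(\bW(k))$ has at least $k$ elements, then
\[
\min_{i\in J}\PP(i\in\widehat I)\to1 .
\]
\item Let $n$ be arbitrary, $1\le s\le p/2$ and $\beta\le(1-\epsilon)\bW(s)$. Every selector $\widetilde I$ whose FWER under $\overline\PP_{s,\beta}$ tends to zero satisfies
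\[
\overline\EE_{s,\beta}|\widetilde I\cap I|\big/s\to0 .
\]
\end{enumerate}
\end{theorem}

For Theorems~\ref{thm:main}--\ref{thm:row}, achievability is proved in Appendix~\ref{app:upper} and the converses in Appendix~\ref{app:lower}.

With $k=s$, parts (b) and (c) show that the best attainable power jumps from zero to one at $\bW(s)$. To first order, nothing is lost by not knowing $s$, $\theta$, the shape of $v$, or the signs and sizes of the entries of $u$.

\subsection{Hamming Loss}

The goal posed in \cite{PNP} is $\EE d_H\to0$, and their Corollary~1 gives $\EE d_H/s\to0$ above (\ref{eq:old}). The next result locates the threshold for the first of these.

\begin{theorem}\label{thm:ham}
Let $v$ and $\widehat I$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If (\ref{eq:A}) holds, $s\ge k$ and $J(\bH(k))=I$, then $\EE d_H(I,\widehat I)\to0$.
\item Let $n$ be arbitrary, $1\le k\le p/2$ and $\beta\le(1-\epsilon)\bH(k)$. Every selector $\widetilde I$ satisfies
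\[
\liminf\ \max_{s\in\{k,k+1\}}\overline\EE_{s,\beta}\,d_H(I,\widetilde I)\ge1 .
\]
\end{enumerate}
\end{theorem}

Part (a) covers both sparsity levels in part (b), so the two parts match.

\subsection{The FDR-Based Algorithm}

\begin{theorem}\label{thm:fdr}
Fix $c_0\in(0,1)$ and let $v$ be any equisigned unit vector. The FDR of $\widehat I_{\rm FDR}$ is always at most $1/\log p$.
\begin{enumerate}
\item If (\ref{eq:A}) holds, $k\le p^{1-c_0}$ and $J=J(\bF(k))$ has at least $k$ elements, then $\min_{i\in J}\PP(i\in\widehat I_{\rm FDR})\to1$.
\item Let $n$ be arbitrary, $1\le s\le p^{1-c_0}$ and $\beta\le(1-\epsilon)\bF(s)$. Every selector $\widetilde I$ whose FDR under $\overline\PP_{s,\beta}$ tends to zero satisfies $\overline\EE_{s,\beta}|\widetilde I\cap I|/s\to0$.
\end{enumerate}
\end{theorem}

The Higher Criticism levels in \cite[Theorem~2]{PNP} are derived from the boundary for testing whether any signal is present, and they can lie below $\bF(s)$. When they do so by a constant factor, part (b) shows that selection at those levels is incompatible with a vanishing FDR.

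\subsection{The Row-Wise Algorithm}

\begin{theorem}\label{thm:row}
Let $u$ be any unit vector, sparse or not, and let $v$ be any equisigned unit vector.
\begin{enumerate}
\item The row-wise version of Algorithm~\ref{alg:fwer} satisfies $\EE|\widehat I\setminus I|\le1/\log p$. If $\log n=o(\log^2p)$, then $\PP(i\in\widehat I)\to1$ uniformly over $i\in J(\bW(1))$.
\item Suppose that a selector applies one symmetric test to each row separately, and that its FWER under pure noise tends to zero. Then it selects row $i$ with probability tending to zero, uniformly over $|\theta u_i|\le(1-\epsilon)\bW(1)$.
\end{enumerate}
\end{theorem}

\section{A Comparison: How Much Is Gained?}\label{sec:comp}

\begin{corollary}\label{cor}
For every $v\ge0$, every $k\le p/2$ and every $1\le m\le n$,
\[
2L\le\frac{n\bW(k)^2}{\sigma^2}\le\min\bigg\{\frac{2nL}{\|v\|_1^2},\ \ 2L+2\sqrt{\frac{nL}k},\ \ \frac{2m}{S_m(v)^2}\Big(L+\frac mk\log\frac{en}m\Big)\bigg\}.
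\]
In particular $\bW(k)\le\frac67\beta_{\rm sum}$. As $n,p\to\infty$, the ratios $\bW(k)/\beta_{\ell_2}$ and $\bW(k)/\beta_{\ell_1}$ tend to zero uniformly in $v$ and $k$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The case $k=1$ shows that the row-wise algorithm already improves on all three thresholds in (\ref{eq:old}), for every $v$. If $s\log p/n\to\infty$, then $\bW(s)\sim\sigma\sqrt{2L/n}$ for every $v$. This is the threshold of a statistician who knows $v$.

The gain can be polynomial. In both examples below $p=n$, and the best threshold in (\ref{eq:old}) has order $\sigma n^{-1/4}\sqrt L$.
\begin{itemize}[leftmargin=*]
\item Let $v_j\propto j^{-2}$, an example from \cite{PNP}. Taking $m=1$ gives $\bW(1)=O(\sigma n^{-1/2}\sqrt L)$. The row-wise algorithm gains a factor of order $n^{1/4}$.
\item Let $v$ be constant on $\sqrt n$ coordinates and zero elsewhere, and let $s=n^{3/4}$. Taking $m=\sqrt n$ gives $\bW(s)\sim\sigma\sqrt{2L/n}$, again a gain of order $n^{1/4}$. Here pooling is necessary. Bounding the divergence in (\ref{eq:Dq}) by the $\chi^2$ divergence gives $D(t)\le e^{t/\sqrt n}-1$, so $\bW(1)\ge\sigma n^{-1/4}\sqrt{\log(1+L)}$.
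\end{itemize}

Neither inequality in (\ref{eq:two}) can be dropped. If $v$ is constant, then $q\equiv1$, and the second inequality determines $\bW(s)$. For the $v$ of the second example and $s=1$, the first one determines it.

\section{Conclusions}\label{sec:concl}

The two inequalities (\ref{eq:two}) give the exact support recovery threshold of the sparse equisigned model for each right singular vector and under three error criteria. A single statistic attains all three thresholds. For row-by-row tests, the optimal FWER threshold is attained in nearly linear time. We have not determined how much of the gain from pooling is available in polynomial time, or whether adaptation has a cost when $\log n$ is of order $\log^2p$ or larger.

\appendix

\section{Preliminary Lemmas}\label{app:lem}

Constants $C$ are absolute and constants $C_\eta$ depend only on $\eta$. Both may change from line to line. We use the Efron--Stein, Gaussian concentration and Gaussian logarithmic Sobolev inequalities as stated in \cite{BLM}.

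\subsection{Likelihood Ratios}

Write $x\prec x'$ if $S_m(x)\le S_m(x')$ for all $m$. Functions that are symmetric, convex and coordinatewise nondecreasing preserve this order \cite[Ch.~3]{MOA}. For $x\in\RR_+^n$ put $\DD(x)=\EE\log R_x(x+z)$, so that $D(t)=\DD(\sqrt tv)$. Nonnegativity of the Kullback--Leibler divergence gives
\begin{equation}\label{eq:var}
\DD(x)=\max_{\xi\in\RR_+^n}\EE\log R_\xi(x+z).
\end{equation}
Each $\log R_\xi$ is symmetric, convex and nondecreasing. Hence $x\mapsto\EE\log R_\xi(x+z)$ and $\DD$ both preserve $\prec$.

The vector with $m$ entries equal to $S_m(x)/m$ and all others zero is $\prec x$. A uniformly chosen entry of it has entropy at most $(m/n)\log(en/m)$. Bounding mutual information by entropy, we obtain
\begin{equation}\label{eq:flat}
\DD(x)\ge\frac{S_m(x)^2}{2m}-m\log\frac{en}m,\qquad\text{and in particular}\qquad\|x\|_\infty^2\le2\DD(x)+2\log(en).
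\end{equation}

\begin{lemma}\label{lem:mf}
Let $F>0$ be symmetric with $\EE F(z)\le1$. For every $x\in\RR_+^n$ and every integer $N\ge1$,
\[
\EE\log F\big((1-N^{-1/2})x+z\big)\le\DD(x)+N .
\]
\end{lemma}

\begin{proof}
Assume $x=x\dn$ and put $x^-=(1-N^{-1/2})x$. Let $F^-$ be the density, relative to the law of $z$, of a uniformly permuted copy of $x^-+z$. The function $\Psi(\xi)=\EE\log F^-(\xi+z)$ is symmetric, convex and nondecreasing. By symmetry $\EE(F/F^-)(x^-+z)=\EE F(z)\le1$. By Jensen's inequality it therefore suffices to bound $\Psi(x^-)$.

Let $N'=\min(N,n)$. Draw $n$ independent uniform indices from $\{1,\dots,n\}$, and condition on each of $1,\dots,N'$ being drawn exactly once. This event has probability
\[
\frac{n!\,(n-N')^{n-N'}}{(n-N')!\,n^n}\ge e^{-N},
\]
because $j!\,e^j/j^j$ increases with $j$. Let $x^*$ list the entries of $x$ at the drawn indices. Each drawn index is still marginally uniform.

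For $m\le N'$ we have $S_m(x^*)=S_m(x)$. For $m>N'=N$, the number $Q$ of draws in $\{N+1,\dots,m\}$ is binomial with mean $m-N$, so $\EE(m-N-Q)_+\le\sqrt m$. Given $Q$, these draws are uniform on that set, on which $x$ has average at most $S_m(x)/m$. Adding the first $\min(Q,m-N)$ of them to $x_1,\dots,x_N$, and using $x\ge0$, gives $\EE S_m(x^*)\ge(1-m^{-1/2})S_m(x)$. Thus $x^-\prec\EE(x^*)\dn$, and convexity gives $\Psi(x^-)\le\EE\Psi(x^*)$.

Let $F^*$ be the density of $x^*+z$ relative to the law of $z$. Without the conditioning this density would be $R_x$, so $F^*\le e^NR_x$. Therefore
\[
\EE\Psi(x^*)\le\EE\log F^*(x^*+z)\le N+\EE\log R_x(x^*+z)=N+\DD(x),
\]
where the last step uses the uniform marginals.
\end{proof}

Let $U_\rho F(y)=\EE F(\rho y+\sqrt{1-\rho^2}z)$. For $F>0$ write $\|F\|_{(r)}=(\EE F(z)^r)^{1/r}$ and $\|F\|_{(0)}=\exp\EE\log F(z)$. Borell's reverse hypercontractive inequality \cite{Bor} states that
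\begin{equation}\label{eq:borell}
\|U_\rho F\|_{(r')}\ge\|F\|_{(r)}\qquad\text{if } r'<r<1\text{ and }\rho^2\le\frac{1-r}{1-r'} .
\end{equation}

\begin{lemma}\label{lem:up}
Let $F$ be as in Lemma~\ref{lem:mf} and let $\eta\in(0,1)$. For all $t,h\ge0$,
\[
\PP\big(\log F(\sqrt tv+z)\ge D((1+\eta)t)+h\big)\le C_\eta e^{-h/C_\eta}.
\]
\end{lemma}

\begin{proof}
Choose $\rho<1$ and $N$, depending only on $\eta$, with $\rho^2(1-N^{-1/2})^2(1+\eta)\ge1$. Put $x=\sqrt tv$ and $r=1-\rho^2$. Apply (\ref{eq:borell}) with $r'=0$ to $F(x+\cdot)$. Then apply Lemma~\ref{lem:mf} to $U_\rho F$, which is symmetric with mean at most one. This gives
\[
r^{-1}\log\EE F(x+z)^r\le\EE\log(U_\rho F)(x/\rho+z)\le D((1+\eta)t)+N .
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\rho\in(0,1)$ and $x,\xi\in\RR_+^n$ with $\xi\prec\rho x$. For all $h\ge0$,
\[
\PP\big(\log R_{\rho\xi}(x+z)\le\DD(\xi)-h\big)\le e^{-(\rho^{-2}-1)h}.
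\]
\end{lemma}

\begin{proof}
For $F=R_\xi(\rho x+\cdot)$, a Gaussian integral gives $U_\rho F=R_{\rho\xi}(x+\cdot)$. Since $\xi\prec\rho x$, we have $\EE\log F(z)\ge\DD(\xi)$. Apply (\ref{eq:borell}) with $r=0$ and $r'=1-\rho^{-2}$, and then Markov's inequality.
\end{proof}

The next lemma shows that the dictionary contains a good shape whose weight is not too small.

\begin{lemma}\label{lem:dict}
Let $\eta\in(0,1/2]$, $t>0$, $c>0$ and $d=D((1-\eta)t)$. There is a word $\omega$ such that
\[
\log(1/\pi_\omega)\le C_\eta\log^2\big(2+d+\log n+|\log c|\big)
\]
and $\PP\big(\log R_{c\xi_\omega}(\sqrt tv+z)\le d-1-h\big)\le e^{-h/C_\eta}$ for all $h\ge0$.
\end{lemma}

\begin{proof}
Put $\rho=1-\eta/6$ and $x=\rho\sqrt tv$. Then $\DD(\rho^2x)=D(\rho^6t)\ge d$. Let
\[
N=en(1+\|x\|_\infty),\qquad\kappa=1+\sqrt{2\log N},\qquad\delta=(1-\rho)/\kappa .
\]

\emph{Merging the small entries.} Form $\bar x$ by replacing the entries of $x$ below $\delta$ by their average, or by zero if that average is below $1/N$. Then $\bar x\prec x$. We claim that $\DD(\rho\bar x)\ge d-1$.

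Write $\log R_{\rho^2x}(y)=\sum_j\phi(y_j)$ and $\psi(w)=\EE\phi(w+g)$. Both functions are convex, with derivatives in $[0,\|x\|_\infty]$. Splitting according to whether $\delta+g\le\kappa$ and changing measure on that event, we get
\[
\psi'(\delta)\le e^{\delta\kappa}\psi'(0)+\|x\|_\infty\PP(g>\kappa-1)\le\rho^{-1}\psi'(0)+\|x\|_\infty/N .
\]
By (\ref{eq:var}), $\DD(\rho\bar x)-\DD(\rho^2x)\ge\sum_j[\psi(\rho\bar x_j)-\psi(\rho^2x_j)]$. Entries $x_j\ge\delta$ contribute nonnegative terms. Let $\Sigma\le n$ be the sum of the other entries. If they were set to zero, then $\Sigma\le n/N$, and they contribute at least $-\Sigma\|x\|_\infty\ge-1$. Otherwise, by convexity, they contribute at least
\[
\rho\Sigma\psi'(0)-\rho^2\Sigma\psi'(\delta)\ge-\Sigma\|x\|_\infty/N\ge-1 .
\]
This proves the claim.

\emph{Rounding.} Let $m=\lceil2/(1-\rho)\rceil$, so that $e^{-2/m}\ge\rho$. Round each positive entry of $\bar x$ down to the grid $\{(c/\rho)e^{i/m}:i\in\mathbb Z\}$. For each grid index $i$ that occurs, let $n_i$ count the rounded entries with index at least $i$. Let $\omega$ consist of $m$ and the pairs $(i,\lfloor m\log n_i\rfloor)$, and put $\xi=(c/\rho)\xi_\omega$.

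Passing from $\bar x$ to $\xi$ lowers the values, and then the counts $n_i$, each by a factor of at most $e^{1/m}$. Since $S_l(\xi)=\int_0^\infty\min(l,\#\{j:\xi_j>w\})\,dw$, we get $\rho\bar x\prec\xi\prec\bar x\prec\rho\sqrt tv$. So $\DD(\xi)\ge d-1$, and Lemma~\ref{lem:low} gives the tail bound.

\emph{The weight.} Put $A=2+\|x\|_\infty+\log n+|\log c|$. All positive values of $\bar x$ lie in $[\delta,\|x\|_\infty]$, except possibly one in $[1/N,\delta]$. Hence $\omega$ has at most $C_\eta\log A$ entries, each of absolute value at most $C_\eta A$. This gives $\log(1/\pi_\omega)\le C_\eta\log^2A$. Finally, (\ref{eq:flat}) gives $\|x\|_\infty^2\le4d+4\log(en)$.
\end{proof}

\subsection{The Direction Estimator}

\begin{lemma}\label{lem:sort}
If $x\in\RR_+^n$ and $y=x+z$, then $\EE\|y\dn-\EE y\dn\|^2\le8\|x\|_\infty+16\sqrt{2\log n}+28$.
\end{lemma}

\begin{proof}
Replace $y_i$ by an independent copy $y_i'$. The other coordinates cut the interval between $y_i$ and $y_i'$ into pieces, and the squared change of $y\dn$ is the sum of their squared lengths. This sum is twice the area of the set of pairs $w<w'$ that lie in a common piece. The Efron--Stein inequality therefore bounds the left side of the lemma by
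\[
2\sum_i\iint_{w<w'}\PP(y_i<w)\,\PP(y_i>w')\prod_{j\ne i}\PP(y_j\notin[w,w'])\,dw\,dw' .
\]
The derivative of $\log(\Phi/(1-\Phi))$ is at least $\sqrt{2/\pi}>1/2$. Hence
\[
\PP(y_i<w)\,\PP(y_i>w')\le f(w'-w)\,\PP(y_i\in[w,w']),\qquad f(h)=\frac1{e^{h/2}-1}\le\frac2h .
\]
So the bound is at most
\[
2\,\EE\iint_{w<w'}f(w'-w)\,\one\{[w,w']\text{ contains exactly one }y_j\}\,dw\,dw' .
\]
A point at distances $d_1,d_2$ from its two neighbors contributes to the double integral at most
\[
\int_0^{d_1}\!\!\int_0^{d_2}\frac{2\,dh_2\,dh_1}{h_1+h_2}\le\int_0^{d_1}\!\!\int_0^{d_2}\frac{dh_2\,dh_1}{\sqrt{h_1h_2}}\le2(d_1+d_2).
\]
Each extreme point contributes at most $\int_0^\infty hf(h)\,dh<7$. The bound is thus at most $8\,\EE(\max_jy_j-\min_jy_j)+28$, and the expected range is at most $\|x\|_\infty+2\sqrt{2\log n}$.
\end{proof}

\begin{lemma}\label{lem:dir}
Let $r>0$, $\rho\in[1/2,1)$, $h\ge0$ and $A=r\sqrt{q(\rho^2r^2)}$. With probability at least $1-e^{-h}$,
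\[
\ip{\widehat v_\rho(rv+z)}v\ge\sqrt{q(\rho^2r^2)}\,\bigg(1-C\,\frac{\sqrt h+\sqrt A+\log^{1/4}(en)}{(1-\rho)A}\bigg).
\]
\end{lemma}

\begin{proof}
Put $y=rv+z$, $y'=\rho rv+z$, $\Delta=y\dn-(y')\dn$, $\Gamma=\Gamma_\rho(y)$ and $\widehat v=\widehat v_\rho(y)$. The vectors $\Gamma$ and $\Delta$ have the same mean $\bar\Delta$. Let $\nu^2$ be the bound of Lemma~\ref{lem:sort} for $x=rv$. By (\ref{eq:flat}) and (\ref{eq:convex}), $\|\rho rv\|_\infty^2\le A^2+2\log(en)$, so $\nu\le C(\sqrt A+\log^{1/4}(en))$.

By Lemma~\ref{lem:sort} and Jensen's inequality, $\|\Delta-\bar\Delta\|$ and $\|\Gamma-\bar\Delta\|$ have second moments at most $4\nu^2$. Sorting is $1$-Lipschitz, so their sum $E$ is a $4$-Lipschitz function of $z$. Hence $E\le4\nu+4\sqrt{2h}$ with probability at least $1-e^{-h}$.

The vector $\widehat v$ is ordered like $y$, and $\ip{\widehat v\dn}\Gamma=\|\mathcal P\Gamma\|$. The rearrangement inequality and the contractivity of $\mathcal P$ give
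\begin{equation}\label{eq:dir1}
(1-\rho)r\ip{\widehat v}v=\ip{\widehat v}{y-y'}\ge\ip{\widehat v\dn}\Delta\ge\|\mathcal P\Gamma\|-E\ge\|\mathcal P\bar\Delta\|-2E .
\end{equation}

To bound $\|\mathcal P\bar\Delta\|$ from below, let $w_j=\EE(V\mid\rho rV+g=y_j')$. This posterior mean is a nonnegative, nondecreasing function of $y_j'$. Also $\EE\ip wv=\EE\|w\|^2=q(\rho^2r^2)$. Since $w$ is ordered like $y'$, rearrangement now gives
\[
(1-\rho)r\ip wv\le\ip{w\dn}\Delta\le\|w\|\,\|\mathcal P\Delta\| .
\]
Taking expectations and using the Cauchy--Schwarz inequality,
\[
(1-\rho)A\le(\EE\|\mathcal P\Delta\|^2)^{1/2}\le\|\mathcal P\bar\Delta\|+2\nu .
\]
Insert this in (\ref{eq:dir1}) and divide by $(1-\rho)r$.
\end{proof}

\section{Proofs of Achievability in Theorems \ref{thm:main}--\ref{thm:row}}\label{app:upper}

\subsection{False Positives}\label{app:null}

Expanding the definition of $R$ gives
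\[
R_{\|b\|\xi}(y_b)=\prod_j\frac1n\sum_l\prod_i\exp\big(b_i\xi_lY_{ij}-b_i^2\xi_l^2/2\big).
\]
So integrating $\Lambda(b)$ over a set of rows outside $I$ has the effect of setting those entries of $b$ to zero.

Fix $i\notin I$ and a triple in $\mathcal T$, and condition on all rows except $Y_i$. Then $M-M_i$ has mean at most $\gamma M_i$, so $B_i$ has mean at most one. Also $\ip{Y_i}{\bar v_i}$ is a centered normal variable with variance at most one. Markov's inequality, the bound $\PP(|g|\ge w)\le e^{-w^2/2}$ and a union bound over $\mathcal T$ give
\[
\PP(T_i\ge\tau)\le e^{-\tau}\qquad(i\notin I,\ \tau\ge0).
\]
The same bound holds for $T_i^{\rm row}$ by Markov's inequality. This proves all the stated bounds on false positives, including the FDR bound.

\subsection{Power of the Pooled Statistic}

\begin{proposition}\label{prop}
Fix $\epsilon,c_0\in(0,1)$, assume (\ref{eq:A}), and let $\lambda\ge c_0L$. Suppose that at least $k$ coordinates satisfy $|\mu_i|\ge(1+\epsilon)a(k,\lambda)$. There is $c>0$ such that, for all large $p$, all such $i$ and all $0\le\tau\le(1+c)L$,
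\[
\PP(T_i<\tau)\le e^{-ckL}+\exp\Big\{-\big((1+\epsilon/4)\sqrt\lambda-\sqrt\tau\big)_+^2\Big\}.
\]
\end{proposition}

\begin{proof}
Write $a_*=a(k,\lambda)$, $a=(1+\epsilon)a_*$, $q_*=q(ka_*^2)$ and $\ell=\log(p/k)$. Let $t\ge ka^2$ be the sum of the $k$ largest values of $\mu_i^2$. Put $\eta=\epsilon^2c_0/20$. For large $p$, the set $\mathcal T$ contains a triple with
\[
k\le K\le2k,\qquad\tfrac12kp^{-1-\eta}<\gamma\le kp^{-1-\eta},\qquad\rho^2(1+\epsilon)\ge1,
\]
where $\rho$ depends only on $\epsilon$. We use this triple. Note that $\bar\ell:=\log(|\mathcal A|/\gamma)\le\ell+2\eta L$.

Let $\zeta\in(0,\eta/2]$ be a constant, taken small in Steps 3 and 4. Call an event \emph{likely} if, for some constant $c>0$ and all large $p$, it fails with probability at most $e^{-ckL}$. Put $r_b=\ip b\mu_+/\|b\|$ and $r_0=0$. For $b\ne0$, the vector $y_b$ has the law of $(\ip b\mu/\|b\|)v+z$.

\medskip\emph{Step 1: guesses with many null rows carry little weight.}
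Let $j(b)$ count the nonzero entries of $b$ outside $I$, and let $\mathcal S=\{b:\|b\|_0\le K,\ j(b)<\zeta k\}$. Integrating over the null rows as in Appendix~\ref{app:null},
\[
\EE\Big[\sum_bp^{\eta j(b)}W(b)\ \Big|\ (Y_i)_{i\in I}\Big]\le(1+\gamma p^\eta)^p\sum_{b:\,j(b)=0}W(b)\le e^k\sum_{b:\,j(b)=0}W(b).
\]
The last sum depends only on the rows in $I$ and is at most $M$. So $M^{-1}\sum_{b\notin\mathcal S}W(b)$ has mean at most $e^{k-\eta\zeta kL}$, and it is likely that
\begin{equation}\label{eq:s1}
\sum_{b\notin\mathcal S}W(b)\le e^{-\eta\zeta kL/2}M .
\end{equation}
The set $I$ has at most $e^k(s/k)^{2k}$ subsets of size at most $2k$. By (\ref{eq:A}), for large $p$,
\begin{equation}\label{eq:count}
|\mathcal S|\le e^k(s/k)^{2k}(p+1)^{\zeta k}|\mathcal A|^{2k}\le e^{2\zeta kL}.
\end{equation}

\emph{Step 2: a lower bound on $M$.}
Keep the $k$ entries of $\mu$ that are largest in absolute value, and set the others to zero. Rescale so that the largest has absolute value $e^{m_0}\ge p$. Round each entry toward zero in $\mathcal A\cup\{0\}$, and call the result $b^*$. The relative Euclidean error of the rounding is at most $1/m_0+\sqrt k/p$. Hence $r_{b^*}^2=(1-o(1))t$. Also $0\le\log\|b^*\|\le3L$.

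Apply Lemma~\ref{lem:dict} with $\eta/4$, $r_{b^*}^2$ and $\|b^*\|$ in place of $\eta$, $t$ and $c$, and with $h=\eta kL/2$. For large $p$ we have $d\ge D((1-\eta/2)t)$, and the word satisfies $\log(1/\pi_\omega)\le\eta d/2+o(L)$. By (\ref{eq:convex}), $(1-\eta/2)d\ge D((1-\eta)t)$. So it is likely that
\begin{equation}\label{eq:s2}
\log M\ge\log W(b^*)\ge D((1-\eta)t)-k\bar\ell-\eta kL .
\end{equation}

\emph{Step 3: guesses with a small overlap carry little weight.}
For $b\neq0$, $\Lambda(b)$ is a symmetric nondecreasing function of $y_b$, with mean at most one under pure noise. Monotonicity reduces the case $\ip b\mu<0$ to the case $\ip b\mu=0$. Also $\Lambda(0)\le1$. If $\zeta$ is small enough, Lemma~\ref{lem:up} and (\ref{eq:count}) therefore make it likely that
\begin{equation}\label{eq:s3}
\log W(b)\le D((1+\eta)r_b^2)-\|b\|_0\bar\ell+\eta kL\qquad\text{for all }b\in\mathcal S .
\end{equation}

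Take $b\in\mathcal S$ with $r_b^2<(1-\epsilon/2)t$. Put $\kappa=t/a^2\ge k$ and $\Delta=(t-r_b^2)/a^2\in[\epsilon\kappa/2,\kappa]$. By the Cauchy--Schwarz inequality, $r_b^2$ is at most the sum of the $\|b\|_0$ largest values of $\mu_i^2$. Hence $k-\|b\|_0\le\Delta$.

Let $t_0=(1+\epsilon)ka_*^2$, which is at most $(1-\eta)ka^2$. By convexity and (\ref{eq:two}),
\[
D(t_0)\ge D(ka_*^2)+\epsilon ka_*^2q_*/2\ge k(\ell+\epsilon c_0L).
\]
By (\ref{eq:convex}), every chord of $D$ with right endpoint $(1-\eta)t$ has slope at least $D(t_0)/t_0\ge(\ell+\epsilon c_0L)/a^2$. Moreover $(1-\eta)t-(1+\eta)r_b^2\ge a^2(\Delta-2\eta\kappa)>0$. So (\ref{eq:s2}) and (\ref{eq:s3}) give
\begin{align*}
\log\frac M{W(b)}&\ge(\Delta-2\eta\kappa)(\ell+\epsilon c_0L)-\Delta(\ell+2\eta L)-2\eta kL\\
&\ge(\epsilon^2c_0/2-8\eta)\kappa L\ge2\eta kL .
\end{align*}
By (\ref{eq:count}), all such $b$ together have weight at most $e^{-\eta kL}M$.

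\medskip\emph{Step 4: the remaining guesses give good directions.}
If $r_b^2\ge(1-\epsilon/2)t$, then $\rho^2r_b^2\ge ka_*^2$. Thus $q(\rho^2r_b^2)\ge q_*$, and the quantity $A$ of Lemma~\ref{lem:dir} satisfies $A^2\ge ka_*^2q_*\ge2c_0kL$. Apply that lemma with $h=3\zeta kL$, and note that $\log^{1/4}(en)=o(\sqrt L)$. If $\zeta$ is small enough, a union bound makes it likely that
\begin{equation}\label{eq:good}
\ip{\widehat v_\rho(y_b)}v\ge(1-\epsilon/8)\sqrt{q_*}
\end{equation}
for every $b\in\mathcal S$ with $r_b^2\ge(1-\epsilon/2)t$.

\medskip\emph{Step 5: the dichotomy.}
By (\ref{eq:s1}) and Steps 3 and 4, there are a constant $c_1>0$ and a likely event on which the guesses violating (\ref{eq:good}) have total weight at most $e^{-2c_1kL}M$. Work on this event, and fix $i$ with $|\mu_i|\ge a$.

If $M_i\le e^{-c_1kL}M$, then $B_i\ge c_1kL/\gamma\ge p^{1+\eta}$. In this case $T_i\ge(1+\eta/2)L$.

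Otherwise the guesses violating (\ref{eq:good}) account for a fraction at most $e^{-c_1kL}$ of $M_i$. Their contribution to $\ip{\bar v_i}v$ is nonnegative, because $v\ge0$ and $\widehat v_\rho\ge0$. So the event
\[
\mathcal G_i=\big\{\ip{\bar v_i}v\ge(1-\epsilon/4)\sqrt{q_*}\big\}
\]
occurs. For $\tau\le(1+\eta/2)L$ we conclude that
\[
\PP(T_i<\tau)\le e^{-ckL}+\PP\Big(\mathcal G_i,\ \tfrac12\ip{Y_i}{\bar v_i}^2<\tau+\log(2|\mathcal T|)\Big).
\]
Both $\bar v_i$ and $\mathcal G_i$ are determined by the rows other than $i$. Given those rows, $\ip{Y_i}{\bar v_i}$ is normal with variance at most one. On $\mathcal G_i$, its mean has absolute value at least $(1+\epsilon)(1-\epsilon/4)a_*\sqrt{q_*}\ge(1+\epsilon/2)\sqrt{2\lambda}$. Since $\log(2|\mathcal T|)=o(\lambda)$, the Gaussian tail bound completes the proof.
\end{proof}

\subsection{Completion of the Proofs}

\emph{Theorem~\ref{thm:main}(b).} Apply Proposition~\ref{prop} with $\lambda=L$ and $\tau=L+\log L$. \qed

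\medskip\noindent\emph{Theorem~\ref{thm:ham}(a).} Use the same $\tau$ with $\sqrt\lambda=\sqrt L+\sqrt{\log k}$. For large $p$ we have $(1+\epsilon/4)\sqrt\lambda-\sqrt\tau\ge\sqrt{\log k}+\epsilon\sqrt L/5$. So each $i\in I$ is missed with probability at most $k^{-1}p^{-c'}$, for some constant $c'>0$. Hence $\EE d_H\le1/L+(s/k)p^{-c'}\to0$. \qed

\medskip\noindent\emph{Theorem~\ref{thm:fdr}(a).} Take $\lambda=\log(p/k)$ and $\tau=\log(2pLH_p/k)=\lambda+o(L)$. Then $\PP(T_i<\tau)\to0$ uniformly over $J$. By Markov's inequality, with probability tending to one at least $k/2$ of the p-values are at most $e^{-\tau}=(k/2)/(pLH_p)$. In that case the rule selects every row with $T_i\ge\tau$. \qed

\medskip\noindent\emph{Theorem~\ref{thm:row}(a).} Here $a_*=a(1,L)$ solves $D(a_*^2)=L$. Put $\eta=\epsilon/3$ and define $t$ by $D((1-\eta)t)=(1+\eta)L$. By (\ref{eq:convex}), $(1-\eta)t\le(1+\eta)a_*^2$, so $\sqrt t\le(1+\epsilon)a_*$. Lemma~\ref{lem:dict} with $c=1$ gives a word with $\log(1/\pi_\omega)=O(\log^2L)$, and this word appears in (\ref{eq:row}) for large $p$. With probability tending to one, $\log R_{\xi_\omega}(\sqrt tv+z)\ge(1+\eta/2)L$. Since $R_{\xi_\omega}$ is nondecreasing, the same holds for $\log R_{\xi_\omega}(\mathrm{sign}(\mu_i)Y_i)$, uniformly over $|\mu_i|\ge\sqrt t$. On this event $T_i^{\rm row}\ge\log(pL)$ for large $p$. \qed

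\section{Proofs of the Converses in Theorems \ref{thm:main}--\ref{thm:row}}\label{app:lower}

\subsection{Reduction to Two Cases}

We treat Theorems~\ref{thm:main}(c), \ref{thm:ham}(b) and~\ref{thm:fdr}(b) together, writing $s$ for the $k$ of Theorem~\ref{thm:ham}(b). Let $\lambda\le4L$ be the value for the criterion in question. Put $\ell=\log(p/s)$, $a_*=a(s,\lambda)$ and $a=\sqrt n\beta/\sigma\le(1-\epsilon)a_*$. Then $(1+\epsilon)a^2\le(1-\epsilon)a_*^2$.

It suffices to argue along subsequences. So we may assume that $\log s/L\to\alpha\in[0,1]$, and that the same inequality in (\ref{eq:two}) is an equality at $a_*$ for all $p$. Then one of the following holds for large $p$:
\begin{align}
\alpha<1\quad&\text{and}\quad D((1+\epsilon)sa^2)\le(1-\epsilon/2)s\ell,\label{eq:G}\\
\alpha>0\quad&\text{and}\quad a^2q((1+\epsilon)sa^2)\le2(1-\epsilon)\lambda .\label{eq:L}
\end{align}
Indeed, suppose first that $D(sa_*^2)=s\ell$. If $\alpha<1$, then (\ref{eq:convex}) gives (\ref{eq:G}). The FDR criterion always falls in this case, and for the other two criteria $\lambda\ge L$. If $\alpha=1$, convexity gives $\epsilon a_*^2q((1-\epsilon)sa_*^2)\le2\ell=o(\lambda)$, and (\ref{eq:L}) follows.

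Suppose instead that $a_*^2q(sa_*^2)=2\lambda$. If $\alpha>0$, then (\ref{eq:L}) holds. If $\alpha=0$, then $D(sa_*^2)\le s\lambda=(1+o(1))s\ell$, and (\ref{eq:G}) holds.

\subsection{Case (\ref{eq:G}): No Part of the Support Can Be Found}

All probabilities here refer to $\overline\PP_{s,\beta}$. For a set $A$ of rows, let
\[
\mathcal L(A)=\EE_{v'}\exp\Big(a\sum_{i\in A}\ip{Y_i}{v'}-|A|a^2/2\Big),
\]
where $v'$ is an independent, uniformly permuted copy of $v$. Let $\overline{\mathcal L}$ be the average of $\mathcal L(I')$ over all sets $I'$ of size $s$. This is the likelihood ratio of $Y$ against pure noise, so $\PP(\overline{\mathcal L}\le e^{-h})\le e^{-h}$. We take $h=s\sqrt L$.

For nonempty $A\subset I$, the variable $\mathcal L(A)$ is a symmetric function of $|A|^{-1/2}\sum_{i\in A}Y_i$, with mean one under pure noise. Apply Lemma~\ref{lem:up} with $\eta=\epsilon$ and take a union bound over the $2^s$ subsets. With probability tending to one,
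\begin{equation}\label{eq:sub}
\log\mathcal L(A)\le D((1+\epsilon)|A|a^2)+h\le(1-\epsilon/2)|A|\ell+h\qquad\text{for all }A\subset I,
\end{equation}
where the second inequality uses (\ref{eq:convex}) and (\ref{eq:G}).

Given $I$ and the rows in $I$, the mean of $\mathcal L(I')$ is $\mathcal L(I'\cap I)$. The fraction of sets $I'$ that contain a given $A$ is at most $e^{-|A|\ell}$. Fix $\delta>0$. On the event (\ref{eq:sub}), the conditional mean of
\[
\binom ps^{-1}\sum_{I':\,|I'\cap I|\ge\delta s}\mathcal L(I')
\]
is therefore at most $2^se^{h-\epsilon\delta s\ell/2}$. This displayed quantity divided by $\overline{\mathcal L}$ is the posterior mass of $\{I':|I'\cap I|\ge\delta s\}$. Since $\alpha<1$, we have $2^se^{2h-\epsilon\delta s\ell/2}\to0$. So this mass tends to zero in probability.

Let $\Pi_i=\PP(i\in I\mid Y)$, and let $I'$ be a draw from the posterior. As $\delta$ was arbitrary, $\EE\sum_i\Pi_i^2=\EE|I\cap I'|=o(s)$. By the Cauchy--Schwarz inequality, every selector satisfies
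\begin{equation}\label{eq:nothing}
\EE\big[|\widetilde I\cap I|\,\one\{|\widetilde I|\le2s\}\big]=\EE\Big[\one\{|\widetilde I|\le2s\}\sum_{i\in\widetilde I}\Pi_i\Big]\le\Big(2s\,\EE\sum_i\Pi_i^2\Big)^{1/2}=o(s).
\end{equation}
Now $\PP(|\widetilde I|>2s)$ is at most twice the FDR, and the FDR is at most the FWER. This proves Theorem~\ref{thm:fdr}(b), and also Theorem~\ref{thm:main}(c) in case (\ref{eq:G}). Moreover (\ref{eq:nothing}) gives $\PP(\widetilde I=I)\to0$, which proves Theorem~\ref{thm:ham}(b) in this case.

\subsection{Case (\ref{eq:L}): A Single Row Cannot Be Tested}

We show that one row is hard to test even when the other signal rows, and some extra ones, are revealed. Let $y_l=a\tilde v+z_l$ for $l\ge1$, with independent noise vectors $z_l$. Let $m_j=\EE(\tilde v\mid y_1,\dots,y_j)$. Constants in this subsection may depend on $\epsilon$.

\medskip\emph{Step 1: the posterior mean is short.} We claim that for $s\le j\le(1+\epsilon/2)s$,
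\begin{equation}\label{eq:short}
\EE\big(a^2\|m_j\|^2-2(1-\epsilon/2)\lambda\big)_+=O(1/s).
\end{equation}
Put $r=a\sqrt j$ and $y=(y_1+\dots+y_j)/\sqrt j=r\tilde v+z$. Let $f$ be the log-likelihood ratio of $y$ against pure noise. It is symmetric and convex, and $\nabla f(y)=rm_j$. For a constant $\delta\in(0,1)$, convexity gives
\[
\delta r^2\ip{\tilde v}{m_j}\le f(y+\delta r\tilde v)-f(y).
\]
By Lemma~\ref{lem:up}, the positive part of $f(y+\delta r\tilde v)-D((1+\delta^2)(1+\delta)^2r^2)$ has mean at most $C_\delta$.

Now let $\rho^2=1-\delta^2$. By Lemma~\ref{lem:low} with $x=rv$ and $\xi=\rho rv$, the positive part of $D(\rho^2r^2)-\log R_{\rho^2rv}(y)$ has mean at most $C_\delta$. The positive part of $\log R_{\rho^2rv}(y)-f(y)$ has mean at most one, because $\EE[R_{\rho^2rv}(y)e^{-f(y)}]=1$. Thus
\[
\delta r^2\ip{\tilde v}{m_j}\le D\big((1+\delta^2)(1+\delta)^2r^2\big)-D\big((1-\delta^2)r^2\big)+E,
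\]
where $E\ge0$ has mean at most $C_\delta$.

Since $D'=q/2$, the difference on the right is at most $\delta r^2(1+\epsilon/2)\,q((1+\epsilon)sa^2)$ once $\delta$ is small in terms of $\epsilon$. By (\ref{eq:L}),
\[
a^2\ip{\tilde v}{m_j}\le2(1-\epsilon/2)\lambda+E/(\delta j).
\]
Taking the conditional expectation given $y_1,\dots,y_j$ proves (\ref{eq:short}).

\medskip\emph{Step 2: the next row is nearly Gaussian.} Consider three laws for $(y_1,\dots,y_j,w)$. With $z$ independent noise, let
\[
Q_0:\ w=z,\qquad Q_1:\ w=y_{j+1},\qquad Q_2:\ w=am_j+z .
\]
The gradient in $w$ of $\log(dQ_1/dQ_2)$, evaluated at $w=y_{j+1}$, is $a(m_{j+1}-m_j)$. The Gaussian logarithmic Sobolev inequality and the martingale property give
\[
\KL(Q_1\|Q_2)\le\tfrac12a^2\,\EE\|m_{j+1}-m_j\|^2=\tfrac12a^2\big(\EE\|m_{j+1}\|^2-\EE\|m_j\|^2\big).
\]
Summed over $s\le j\le(1+\epsilon/2)s-1$, the right side is $O(L)$ by (\ref{eq:short}). As $s\to\infty$, we can fix $j$ in this range with $\KL(Q_1\|Q_2)=O(L/s)$. The squared Hellinger distance is at most the Kullback--Leibler divergence. So every test $\varphi$, with values in $[0,1]$, satisfies
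\begin{equation}\label{eq:hell}
\sqrt{\EE_{Q_1}(1-\varphi)}\ge\sqrt{\EE_{Q_2}(1-\varphi)}-O\big(\sqrt{L/s}\big).
\end{equation}

\emph{Step 3: a bound for tests.} Suppose that $\EE_{Q_0}\varphi\le2/p$. By Markov's inequality and (\ref{eq:short}), with probability tending to one the conditional level of $\varphi$ given $y_1,\dots,y_j$ is at most $L/p$, and $a^2\|m_j\|^2\le2(1-\epsilon/4)\lambda$. The Neyman--Pearson lemma, applied conditionally, gives
\[
\EE_{Q_2}(1-\varphi)\ge(1-o(1))\,\Phi\Big(\tau_p-\sqrt{2(1-\epsilon/4)\lambda}\Big),\qquad\tau_p=\Phi^{-1}(1-L/p)\sim\sqrt{2L}.
\]
For $\lambda=L$ the right side tends to one. For $\sqrt\lambda=\sqrt L+\sqrt{\log s}$, the argument of $\Phi$ is eventually at least $-\sqrt{2(1-\epsilon/4)\log s}$, so the right side is eventually at least $s^{-1+\epsilon/5}$. Since $\alpha>0$, we have $L=s^{o(1)}$. Hence (\ref{eq:hell}) yields
\begin{equation}\label{eq:tests}
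\EE_{Q_1}\varphi\to0\quad\text{(FWER criterion)},\qquad s\,\EE_{Q_1}(1-\varphi)\to\infty\quad\text{(Hamming criterion)}.
\end{equation}

\emph{Step 4: from selectors to tests.} Choose a uniform set $I_0$ of $s_0\le s$ rows and a uniform row $i\notin I_0$. Build a matrix with $y_1,\dots,y_{s_0}$ in the rows $I_0$, with $w$ in row $i$, and with fresh noise elsewhere. Run the selector $\widetilde I$ on it. Under $Q_0$ the matrix follows $\overline\PP_{s_0,\beta}$, and given the matrix and $I_0$, the index $i$ is still uniform outside $I_0$. Under $Q_1$ the matrix follows $\overline\PP_{s_0+1,\beta}$, and $i$ is a uniform element of the support.

For Theorem~\ref{thm:main}(c), take $s_0=s-1$ and $\varphi=\one\{\widetilde I\setminus I_0=\{i\}\}$. Then $\EE_{Q_0}\varphi\le1/(p-s+1)\le2/p$. By (\ref{eq:tests}),
\[
\overline\EE_{s,\beta}|\widetilde I\cap I|/s=Q_1(i\in\widetilde I)\le\EE_{Q_1}\varphi+\overline\PP_{s,\beta}(\widetilde I\not\subset I)\to0 .
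\]

For Theorem~\ref{thm:ham}(b), take $s_0=s$ and $\varphi=\one\{i\in\widetilde I\}$. Suppose that both expected Hamming losses were at most one along a subsequence. Then $\EE_{Q_0}\varphi\le1/(p-s)\le2/p$ and $\EE_{Q_1}(1-\varphi)\le1/(s+1)$. This contradicts (\ref{eq:tests}). \qed

\subsection{Proof of Theorem \ref{thm:row}(b)}

For such a selector, the probability of selecting row $i$ depends only on $\mu_i$ and $v\dn$. Its FWER in any model is at most its FWER under pure noise. Apply Theorem~\ref{thm:main}(c) with $s=1$ to an arbitrary sequence $\beta\le(1-\epsilon)\bW(1)$. Negative coordinates are handled by applying the selector to $-X$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

The lower bound follows from $q\le1$. For the upper bounds, note that by (\ref{eq:convex}) the inequality $D(ka^2)\ge kL$ implies both parts of (\ref{eq:two}) with $\lambda=L$.

The first bound now follows from $D(t)\ge t\|v\|_1^2/(2n)$, and the third from (\ref{eq:flat}). For the second, the capacity of the Gaussian channel gives $D(t)\ge\frac t2-\frac n2\log(1+t/n)$. Put $w=kL/n$ and $t=n(2w+2\sqrt w)$. Since $1+2\sqrt w+2w\le e^{2\sqrt w}$, we get $D(t)\ge nw=kL$.

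The comparison with $\beta_{\rm sum}$ uses the first bound and $C_U\ge\frac76\sqrt2$. The inequality $\EE|x+g|\le\sqrt{2/\pi}\,(1+x^2/2)$ and (\ref{eq:l1}) give $nt_{\ell_1}^2\ge\sqrt{2\pi}\,C_1\sqrt n\log(ep)$. So both $n\beta_{\ell_1}^2/\sigma^2$ and $n\beta_{\ell_2}^2/\sigma^2$ are at least a constant times $\sqrt nL$. Finally $2L+2\sqrt{nL}=o(\sqrt nL)$ as $n,p\to\infty$. \qed

\end{document}
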